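# The Deadline as Memory: A Threshold for Beating 1−1/e in Time-Critical Influence Blocking on Bounded-Degree Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Time-Critical Adversarial Influence Blocking Maximization* (TC-AIBM) asks for $k$ positive seeds that save as many nodes as possible from a negative cascade before a deadline. Shi et al. proved its objective submodular under three tie-breaking rules, so greedy selection achieves the ratio $1-1/e$. We ask whether this ratio can be improved on undirected networks of maximum degree $\Delta\ge3$ whose edges all have the same probability $p<1$. Under all three rules, the answer changes at $p=1/(\Delta-1)$.

Above this value, the deadline lets such networks encode every coverage function to any desired accuracy. It follows that the ratio $1-1/e+\varepsilon$ is NP-hard to achieve, with a constant deadline depending on $\varepsilon$, $p$ and $\Delta$. In the same range, the greedy bound is tight even on planar networks. Below this value, a randomized polynomial-time algorithm achieves $1-1/e+(1-p(\Delta-1))^5/125$ for every deadline. The critical value itself remains open.

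## 1 Introduction

*Influence Maximization* (IM) [Kempe et al., 2003] chooses seeds that start a large cascade. In *Adversarial Influence Blocking Maximization*, the seeds instead start a positive cascade that competes with a rumor [Budak et al., 2011; Chen et al., 2013]. Deadlines were studied for IM by Chen et al. [2012] and for blocking by Shi et al. [2025], who defined TC-AIBM. They showed that its objective is an average of coverage functions under positive, negative and fixed dominance. Greedy selection therefore achieves $1-1/e$ [Nemhauser et al., 1978].

On unrestricted networks this ratio is optimal for a simple reason. Kempe et al. [2003] represent maximum coverage with edges of probability one, their reduction adapts directly to blocking, and the hardness result of Feige [1998] applies. Tong et al. [2018] obtain stronger hardness for a minimization version with several cascades and node-dependent priorities.

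However, these arguments do not address sparse undirected networks with unreliable edges, and such restrictions can matter. For IM without a deadline, Khanna and Lucier [2014] proved that greedy beats $1-1/e$ by a constant on all undirected independent cascade networks. The published hardness for undirected IM is APX-hardness [Schoenebeck and Tao, 2019]; see Schoenebeck et al. [2020] and Liu and Tao [2026] for related bounds. Three of the four networks tested by Shi et al. are undirected, so it is natural to ask whether their guarantee improves in the same way.

A matching lower bound faces two obstacles. First, with degree at most $\Delta$ and edge probability $p$, a seed is isolated with probability at least $(1-p)^\Delta$. It is therefore a poor model of a set that always covers its elements. Second, although a seed is reliable when the rumor itself must pass through it, such a node mixes the routes that share it. The rumor can enter on the route of one element and leave on the route of another, because a cascade does not remember where it came from.

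We use the deadline to supply this memory. Every switch between routes changes the total travel time. Routes that become shorter are made improbable, and routes that become longer lose almost all their effect to the deadline. Only the intended routes matter.

This yields three contributions, each valid under all three tie-breaking rules.

- For $1/(\Delta-1)<p<1$, we encode coverage functions in undirected networks of maximum degree $\Delta$ and uniform probability $p$ (Theorem 1). Beating $1-1/e$ by any constant on these networks is NP-hard (Theorem 2).
- For the same $p$ and $\Delta$, we construct planar networks on which the greedy ratio is arbitrarily close to $1-1/e$ (Theorem 3). Thus the improvement of Khanna and Lucier fails for TC-AIBM, with no complexity assumption.
- For $p<1/(\Delta-1)$, we beat $1-1/e$ by a constant independent of the deadline (Theorem 4 and Corollary 1). So the threshold in Theorem 2 cannot be lowered unless NP = RP.

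## 2 Preliminaries

This section recalls the model and the problem of Shi et al. [2025] for undirected networks.

### 2.1 Time-Critical Diffusion Model

**Definition 1 (Time-Critical Independent Cascade).** Let $G=(V,E)$ be an undirected graph with $n$ nodes and a probability on each edge. The negative seeds $S$ and the positive seeds $A\subseteq V\setminus S$ are active at step $0$. At each step $t=1,\dots,\tau$, every node activated at step $t-1$ tries once to activate each inactive neighbor. Attempts succeed independently, with the probability of the edge. An activated node permanently takes the sign of a successful sender.

When both signs arrive together, *positive dominance* chooses the positive sign and *negative dominance* the negative sign. Under *fixed dominance*, the nodes have a fixed priority order, each message carries the priority of its seed, and the highest priority wins.

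An instance is *$(\Delta,p)$-uniform* if $G$ has maximum degree at most $\Delta$ and every edge has probability $p$. Throughout, $\Delta\ge3$ and the rational number $p\in(0,1)$ are constants, and
$$\mu=p(\Delta-1).$$

### 2.2 Time-Critical AIBM

**Definition 2 (TC-AIBM).** Let $\sigma_\tau(S,A)$ be the expected number of negative nodes after step $\tau$, and put
$$\sigma^-_\tau(A)=\sigma_\tau(S,\varnothing)-\sigma_\tau(S,A).$$
Given $\tau\ge1$ and $1\le k\le|V\setminus S|$, the task is to maximize $\sigma^-_\tau(A)$ over $A\subseteq V\setminus S$ with $|A|\le k$. The maximum is denoted by $\mathrm{OPT}$.

Each edge is tried at most once, so we may sample in advance a *live-edge graph* $L$ that keeps each edge independently with its probability. Write $d_L$ for distance in $L$. A node $v\notin S$ is *pre-infected* if $d_L(S,v)\le\tau$. It is *saved* if it is pre-infected but does not become negative. Then $\sigma^-_\tau(A)$ is the expected number of saved nodes.

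**Fact 1** [Shi et al., 2025, Lemma 1 and Theorem 1]. *Under each of the three rules, every pre-infected node $v$ has a set $R_L(v)$, computable in polynomial time, such that $v$ is saved exactly when $A\cap R_L(v)\neq\varnothing$, and*
$$\{u: d_L(u,v)<d_L(S,v)\}\subseteq R_L(v)\subseteq\{u\notin S: d_L(u,v)\le d_L(S,v)\}.$$
*In particular, $\sigma^-_\tau$ is monotone and submodular.*

We set $R_L(v)=\varnothing$ when $v$ is not pre-infected. Fact 1 is all that we use about the tie-breaking rule.

## 3 Theoretical Analysis

In this section we assume $\mu>1$. We first encode coverage functions and then derive the two lower bounds.

### 3.1 Encoding Coverage with a Deadline

Let $\mathcal U$ be a family of subsets of a ground set $\Omega$, with $m=|\Omega|$. For $X\subseteq\mathcal U$, let $\mathrm{cov}(X)$ be the size of the union of the sets in $X$.

**Definition 3 (Layered set system).** The family $\mathcal U$ is *$(F,D)$-layered* if it consists of $F$ layers, each a partition of $\Omega$ into nonempty sets of size at most $D$. Sets in different layers are regarded as different. We write $u_t(x)$ for the set of layer $t$ that contains the element $x$.

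**Theorem 1 (Encoding).** *Fix $\Delta\ge3$, $1/(\Delta-1)<p<1$, positive integers $F,D$, and $\eta\in(0,1)$. There are constants $\tau$ and $W>0$ with the following property. From any $(F,D)$-layered set system one can construct, in polynomial time, a $(\Delta,p)$-uniform network with $O(m)$ nodes, a negative seed set $S$, and maps $h:\mathcal U\to V\setminus S$ and $\varphi:V\setminus S\to\mathcal U$ with $\varphi(h(u))=u$, such that*

*(a) $\sigma^-_\tau(h(X))\ge W\,\mathrm{cov}(X)$ for every $X\subseteq\mathcal U$;*

*(b) $\sigma^-_\tau(A)\le W\big(\mathrm{cov}(\varphi(A))+\eta(m+|A|)\big)$ for every $A\subseteq V\setminus S$.*

Increasing $D$ if necessary, assume $D=2^d$ with $d\ge1$. Put $Q=D^F$ and $\rho=2-p^2\in(1,2)$. The construction uses integers $M,N,\ell,B$, which are chosen below.

**Wires.** A *diamond* is a 4-cycle entered and left at opposite corners. For $b\ge3g+1$, a *wire* of length $b$ with $g$ diamonds is a chain of $b-2g$ single edges and $g$ diamonds, with a single edge on both sides of each diamond. Every simple path between its ends has length $b$. The wire is *open* if it contains a live path between its ends. This has probability
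$$p^{b-2g}(2p^2-p^4)^g=p^b\rho^g.$$
Diamonds thus change the probability of a wire without changing its length.

**Junctions.** Each set $u$ has a *junction* $J_u$, formed by two complete binary trees of depth $d$ with an edge between their roots. The leaves of one tree are *entries* and the leaves of the other are *exits*. Every entry–exit path has length $2d+1$ and contains both roots. Let $h(u)$ be one of the roots.

**Sources and trees.** Each element $x$ has a negative seed $s_x$ and a complete $(\Delta-1)$-ary tree $T_x$ of depth $B$ with root $r_x$. The expected number of nodes of depth at most $i$ that are joined to $r_x$ by a live path is
$$Y(i)=\sum_{0\le j\le\min(i,B)}\mu^j .$$
In particular, $Y(i)=0$ for $i<0$.

**Connections.** Each element $x$ has wires $w_{x,0},\dots,w_{x,F}$, which join consecutive members of the sequence
$$s_x,\ J_{u_1(x)},\ \dots,\ J_{u_F(x)},\ r_x .$$
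At each of these junctions, $x$ has its own entry and its own exit, chosen arbitrarily. The resulting graph has maximum degree at most $\Delta$.

Label the elements of each set by distinct numbers in $\{0,\dots,D-1\}$, and let $\lambda_t(x)$ be the label of $x$ in $u_t(x)$. Define
$$c_t(x)=D^{t-1}\lambda_t(x)\quad(1\le t\le F),\qquad c_0(x)=c_{F+1}(x)=0.$$
This is the positional encoding familiar from reductions to subset sum [Karp, 1972]. Let $\delta_{x,t}=c_{t+1}(x)-c_t(x)$, so that $|\delta_{x,t}|<Q$. The wire $w_{x,t}$ has length $\ell+M\delta_{x,t}$ and $N(Q+\delta_{x,t})$ diamonds. It is therefore open with probability
$$qK^{\delta_{x,t}},\qquad\text{where } q=p^\ell\rho^{NQ}\text{ and }K=p^M\rho^N. \tag{1}$$

**The map $\varphi$.** Nodes of $J_u$ map to $u$, and nodes of $T_x$ map to $u_F(x)$. An interior node of a wire maps to the set of the junction at the nearer end, with ties broken arbitrarily. If only one end of the wire lies in a junction, that junction is used.

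**Parameters.** First choose $M$ with $2Q\mu^{-M/2}\le\eta/3$. Let $N$ be the least integer with $K\ge\mu^{M/2}$. Then $N\ge1$ and
$$\mu^{M/2}\le K\le2\mu^{M/2}. \tag{2}$$
Next define
$$\ell_0=(F+1)\ell+F(2d+1),\qquad P_0=q^{F+1}p^{F(2d+1)},\qquad z=p^{(\ell-MQ)/2-4NQ},$$
and choose $\ell$ so large that
$$\ell>(F+1)MQ+6NQ+F(2d+1), \tag{3}$$
$$2DqK^Q\le\tfrac12,\qquad 2(2DqK^Q)^{F+3}\le\eta P_0/3, \tag{4}$$
$$6D^2z\le\eta. \tag{5}$$
This is possible because $q$ and $z$ tend to $0$ as $\ell$ grows, while $P_0$ is of order $q^{F+1}$. By (3), every wire is long enough for its diamonds.

At most $\kappa m$ nodes lie outside the trees $T_x$, where $\kappa$ does not depend on $B$ or $m$. Finally, choose $B$ so that
$$W:=P_0Y(B)\ge3\kappa/\eta,$$
and set $\tau=\ell_0+B$.

### 3.2 Correctness of the Encoding

The *proper route* of $x$ consists of its own wires $w_{x,0},\dots,w_{x,F}$. It is *open* if these wires are open and the entry–exit paths between them are live. Since $\sum_t\delta_{x,t}=0$, it has length $\ell_0$ and is open with probability $P_0$.

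Call a pre-infected node of $T_x$ *stray* if the proper route of $x$ is not open. The first lemma, which is where the deadline acts, shows that stray nodes are negligible. The second shows that a seed rarely reaches a junction other than its own.

**Lemma 1.** *For each $x$, the expected number of stray nodes in $T_x$ is at most $2\eta W/3$.*

**Lemma 2.** *For each $a\in V\setminus S$, the expected number of sets $u\ne\varphi(a)$ such that a live path joins $a$ to $J_u$ is at most $6Dz$.*

Both lemmas are proved in Appendix A.1.

*Proof of Theorem 1.* (a) Let $x\in u\in X$. Suppose that the proper route of $x$ is open and that $v\in T_x$ is joined to $r_x$ by a live path. Then $d_L(S,v)\le\ell_0+B=\tau$, so $v$ is pre-infected.

The proper route passes through $h(u)$ after its first wire, whose length is at least $\ell$. Every path from $S$ to $r_x$ crosses at least $F+1$ wires. By (3),
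$$d_L(h(u),r_x)\le\ell_0-\ell<(F+1)(\ell-MQ)\le d_L(S,r_x).$$
Every path into $T_x$ passes through $r_x$, so $h(u)$ saves $v$ by Fact 1. Hence each covered element contributes at least $P_0Y(B)=W$.

(b) The nodes outside the trees contribute at most $\kappa m\le\eta mW/3$. By Lemma 1, the stray nodes contribute at most $2\eta mW/3$.

It remains to count saved tree nodes that are not stray. Let $I_x$ be the size of the live component of $r_x$ within $T_x$ if the proper route of $x$ is open, and $0$ otherwise. Then $\mathbb E[I_x]=W$, and $T_x$ contains at most $I_x$ such nodes. The elements covered by $\varphi(A)$ thus contribute at most $W\,\mathrm{cov}(\varphi(A))$.

Now let $x$ be uncovered. Let $Z_x$ be the subgraph formed by the wires of $x$, its $F$ junctions, and $T_x$. Every node of $Z_x\setminus S$ maps to a set containing $x$, so $Z_x$ contains no node of $A$.

If a node of $T_x$ is saved, a live path joins it to some $a\in A$. Starting from $a$, this path first meets $Z_x$ in a junction. Let $\mathcal E_{a,x}$ be the event that a live path using no edge of $Z_x$ joins $a$ to a junction of $x$. This event is independent of $I_x$. Each junction belongs to at most $D$ elements, so by Lemma 2 and (5) the uncovered elements contribute at most
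$$W\sum_{a\in A}\ \sum_{x\notin\varphi(a)}\Pr[\mathcal E_{a,x}]\le W|A|\cdot D\cdot6Dz\le\eta W|A|.$$
Adding the four contributions gives (b). ∎

### 3.3 Lower Bounds

**Fact 2** [Feige, 1998, proof of Theorem 5.3]. *For every $\eta>0$ there are constants $f,D$ for which the following is NP-hard. The input is an integer $k$ and a set system on $m$ elements, in which each set has size at most $D$ and each element lies in at least one and at most $f$ sets. The task is to distinguish the case that some $k$ sets cover all elements from the case that any $k$ sets cover at most $(1-1/e+\eta)m$ elements.*

The bounds $f$ and $D$ are read off from Feige's construction. It starts from formulas in which each variable occurs five times. The number of provers, the number of repetitions and the size of the partition systems depend only on $\eta$.

**Theorem 2 (Hardness).** *Fix $\Delta\ge3$, $1/(\Delta-1)<p<1$, $\varepsilon>0$, and any of the three tie-breaking rules. There is a constant $\tau$ such that no polynomial-time algorithm achieves the ratio $1-1/e+\varepsilon$ on all $(\Delta,p)$-uniform instances with deadline $\tau$, unless P = NP. No randomized polynomial-time algorithm does so with probability at least $1/2$, unless NP = RP.*

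*Proof.* We may assume $\varepsilon<1$. Take an instance from Fact 2 with $\eta=\varepsilon/4$. We may assume that $k\le m$ and that no set is empty.

Each set intersects fewer than $F:=Df$ others. We can therefore color the sets greedily with $F$ colors so that sets of the same color are disjoint. Complete each color class to a partition by adding singletons. The system is now $(F,D)$-layered. Its optimum is unchanged, because each added singleton lies inside an original set.

Apply Theorem 1 and run the algorithm with budget $k$, obtaining a set $A$. If $k$ sets cover all elements, then $\mathrm{OPT}\ge mW$ by (a). When the algorithm achieves its ratio, (b) gives
$$\mathrm{cov}(\varphi(A))\ge(1-1/e+4\eta)m-2\eta m>(1-1/e+\eta)m.$$
In the other case of Fact 2, this is impossible. Computing $\mathrm{cov}(\varphi(A))$ thus distinguishes the two cases, with one-sided error if the algorithm is randomized. ∎

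The proof of (b) uses only that a saved node is pre-infected and joined to $A$ by a live path. So Theorem 2 persists even if the algorithm's seeds receive an arbitrarily long head start while the optimum receives none.

The encoding also allows two routes to exchange places at a junction, which removes the need for crossings. This gives an unconditional example, proved in Appendix A.2.

**Theorem 3 (Planar example).** *Fix $\Delta\ge3$, $1/(\Delta-1)<p<1$ and $\varepsilon>0$. There is a planar $(\Delta,p)$-uniform instance on which, under each of the three rules, every run of the greedy algorithm with exact marginal gains has value at most $(1-1/e+\varepsilon)\mathrm{OPT}$.*

## 4 Methodology

In this section we beat $1-1/e$ when $\mu<1$. The algorithm applies to any undirected instance with rational edge probabilities. It samples the sets $R_L(v)$, as in reverse influence sampling [Borgs et al., 2014], and rounds a linear program that favors small sets.

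### 4.1 Sampling and Rounding

For $r\ge1$, let $\alpha(r)=1-(1-1/r)^r$.

**Fact 3** [Ageev and Sviridenko, 2004]. *Given nonempty sets $R_i$ and a vector $\xi$ with entries in $[0,1]$ and integer sum $k$, pipage rounding finds in polynomial time a set $A$ of size $k$ such that*
$$|\{i:A\cap R_i\ne\varnothing\}|\ \ge\ \sum_i\Big(1-\prod_{u\in R_i}(1-\xi_u)\Big)\ \ge\ \sum_i\alpha(|R_i|)\min\Big(1,\sum_{u\in R_i}\xi_u\Big).$$

Let $\beta$ be the probability that some edge between $S$ and $V\setminus S$ is live. If $\beta=0$, every seed set is optimal. Otherwise we condition on this event, a device also used by Nguyen et al. [2017]. To do so, order these edges, sample the index of the first live one, and sample the undetermined edges independently.

**Algorithm 1** (accuracy $\varepsilon$).

1. Draw $\theta=\lceil6n^5/\varepsilon^2\rceil$ independent pairs $(L,v)$, with $L$ conditioned as above and $v$ uniform in $V$. Keep the nonempty sets $R_i=R_L(v)$.
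2. By linear programming, maximize $\sum_i\alpha(|R_i|)\min(1,\sum_{u\in R_i}\xi_u)$ over $\xi\in[0,1]^{V\setminus S}$ with $\sum_u\xi_u=k$.
3. Return the set obtained from $\xi$ by Fact 3.

**Remark.** As printed, the BIS algorithm of Shi et al. keeps only the reverse samples that meet $S$ and also weights each by the infection probability of its root. We omit this weight because it counts that probability twice. For example, let one negative seed be joined to a node $a$ with probability $1$. Let another be joined with probability $1/(2\sqrt r)$ to the center of an $r$-node star whose edges have probability $1$. Up to a common factor, the expected weighted score is $1$ for $a$ and at most $1/4$ for each node of the star. Yet $a$ saves one node, while the center saves $\sqrt r/2$ in expectation. The submodularity theorem of Shi et al. and the resulting greedy guarantee are unaffected.

### 4.2 Approximation Guarantee

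Let $\mathrm{wt}(P)$ be the product of the edge probabilities along a path $P$. Define
$$\chi=\max_{v\in V}\sum_P\mathrm{wt}(P),$$
where $P$ ranges over the simple paths that start at $v$ and have at most $\tau$ edges, including the trivial path.

**Lemma 3.** *Every $A\subseteq V\setminus S$ with $|A|\le k$ satisfies*
$$\sum_v\mathbb E\big[\,|R_L(v)|\cdot\mathbf 1\{A\cap R_L(v)\ne\varnothing\}\big]\le3\chi^5\,\mathrm{OPT}.$$

The proof is in Appendix A.3.

**Theorem 4.** *On every undirected instance and under each of the three rules, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, its output satisfies*
$$\sigma^-_\tau(A)\ge\Big(1-\frac1e+\frac1{6e\chi^5}-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* We first note that
$$\alpha(r)\ge1-\frac1e+\frac1{2er}. \tag{6}$$
This is clear for $r=1$. For $r\ge2$, it follows from
$$r\ln\Big(1-\frac1r\Big)=-1-\sum_{j\ge1}\frac1{(j+1)r^j}\le-1-\sum_{j\ge1}\frac1{j(2r)^j}=-1+\ln\Big(1-\frac1{2r}\Big).$$

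Fix an optimal set $A^*$ of size $k$. Give each pair $(L,v)$ saved by $A^*$ the mass $\Pr[L]$, and call this measure $\nu$. Its total mass is $\mathrm{OPT}$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\int\frac{d\nu}{|R_L(v)|}\ge\frac{\mathrm{OPT}}{3\chi^5}.$$
Together with (6), this gives
$$\Phi:=\int\alpha(|R_L(v)|)\,d\nu\ge\Big(1-\frac1e+\frac1{6e\chi^5}\Big)\mathrm{OPT}. \tag{7}$$

The quantities
$$\hat\sigma(A)=\frac{\beta n}\theta\,|\{i:A\cap R_i\ne\varnothing\}|,\qquad\hat\Phi=\frac{\beta n}\theta\sum_{i:\,A^*\cap R_i\ne\varnothing}\alpha(|R_i|)$$
are unbiased estimates of $\sigma^-_\tau(A)$ and $\Phi$. By Hoeffding's inequality, each errs by more than $\varepsilon\beta/(2n)$ with probability at most $2\exp(-\theta\varepsilon^2/(2n^4))\le2e^{-3n}$. There are at most $2^n+1$ estimates, so all are this accurate with probability at least $1-1/n$.

The indicator vector of $A^*$ is feasible in step 2. By Fact 3, the output therefore has $\hat\sigma(A)\ge\hat\Phi$, and hence $\sigma^-_\tau(A)\ge\Phi-\varepsilon\beta/n$. Finally, some node outside $S$ has a live edge to $S$ with probability at least $\beta/n$. Seeding it shows that $\mathrm{OPT}\ge\beta/n$. The theorem now follows from (7). ∎

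**Corollary 1.** *Fix $\Delta\ge3$ and $p<1/(\Delta-1)$. Under each of the three rules, a randomized polynomial-time algorithm achieves the ratio $1-1/e+(1-\mu)^5/125$ on $(\Delta,p)$-uniform instances with any deadline, with probability at least $1-1/n$.*

*Proof.* At most $\Delta(\Delta-1)^{i-1}$ simple paths with $i\ge1$ edges start at a given node. Since $p<1/2$,
$$\chi\le1+p\Delta\sum_{i=0}^{\tau-1}\mu^i\le\frac{1+p}{1-\mu}\le\frac{3/2}{1-\mu}.$$
As $6e(3/2)^5<124$, it suffices to apply Theorem 4 with $\varepsilon=(1-\mu)^5(1/124-1/125)$. ∎

The first bound on $\chi$ in this proof holds for every $p$. Hence the deadline in Theorem 2 must grow as $\varepsilon\to0$, unless NP = RP. At the critical value $\mu=1$, the same bound gives an improvement of $\Omega(\tau^{-5})$.

## 5 Conclusion

We have located the edge probability at which the $1-1/e$ guarantee for TC-AIBM stops being improvable on undirected networks of maximum degree $\Delta$ with uniform probability $p$. For $1/(\Delta-1)<p<1$, any constant improvement valid for all deadlines is NP-hard, and the greedy bound is tight on planar networks. For $p<1/(\Delta-1)$, one constant improvement holds for all deadlines.

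These are worst-case statements. The constants in the construction are very large, and the running time of Algorithm 1 has not been optimized. We do not determine whether an improvement independent of the deadline exists at $p=1/(\Delta-1)$. Our lower bounds also do not cover blocking without a deadline.

## A Appendix

### A.1 Stray Nodes and Distant Junctions

*Proof of Lemma 1.* A simple path from $S$ to $r_x$ crosses from end to end every wire that it enters, and crosses no wire twice. Call its sequence of wires a *route*.

Place the sources at level $0$, the junctions of layer $t$ at level $t$, and the roots $r_x$ at level $F+1$. Each wire joins consecutive levels. A route therefore has either exactly $F+1$ wires, in which case we call it *forward*, or at least $F+3$ wires. A stray node is reached within $\tau$ steps by a live path whose route is not the proper route of $x$.

*1. Forward routes.* A forward route has the form $w_{x_0,0},\dots,w_{x_F,F}$, where $x_F=x$ and $u_t(x_{t-1})=u_t(x_t)$ for $1\le t\le F$. Choosing $x_{F-1},\dots,x_0$ in turn shows that there are at most $D^F=Q$ such routes. The *offset* of the route is
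$$j=\sum_{t=0}^F\delta_{x_t,t}=\sum_{t=1}^FD^{t-1}\big(\lambda_t(x_{t-1})-\lambda_t(x_t)\big).$$
Base-$D$ expansions are unique, so $j=0$ forces $\lambda_t(x_{t-1})=\lambda_t(x_t)$ for all $t$. Labels within a set are distinct, so then $x_0=\dots=x_F$. Thus only the proper route has offset $0$.

Every simple path along a forward route of offset $j$ has length $\ell_0+Mj$. By (1), some such path is live with probability $P_0K^j$. The expected number of nodes of $T_x$ that it reaches by the deadline is therefore $P_0K^jY(B-Mj)$. We bound this using (2).

- If $j<0$, the route is improbable. We have $K^j\le\mu^{-M/2}$, so the expectation is at most $\mu^{-M/2}W$.
- If $j>0$, the route is late. We have $Y(B-Mj)\le\mu^{-Mj}Y(B)$, so the expectation is at most $(2\mu^{-M/2})^jW\le2\mu^{-M/2}W$.

The forward routes other than the proper one thus contribute at most $2Q\mu^{-M/2}W\le\eta W/3$.

*2. Longer routes.* Each junction meets at most $2D$ wires, so at most $(2D)^i$ routes with $i$ wires end at $r_x$. Distinct wires are open independently, each with probability at most $qK^Q$. By (4), these routes contribute at most
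$$Y(B)\sum_{i\ge F+3}(2DqK^Q)^i\le\eta W/3.$$
Adding the two bounds proves the lemma. ∎

*Proof of Lemma 2.* Each wire has length $b\ge\ell-MQ$ and $g\le2NQ$ diamonds. Consider a node at distance at least $b/2$ from an end of its wire, measured within the wire. A shortest path in the wire to that end contains at least $b/2-2g$ single edges, and each of them is a bridge of the wire. So the node has a live path to that end within the wire with probability at most $p^{b/2-2g}\le z$. In particular, each wire is open with probability at most $z$.

Take a live simple path from $a$ to $J_u$, where $u\ne\varphi(a)$. Let $J$ be the first junction on it. After $J$, the path crosses $i\ge0$ distinct wires. Given $J$, there are at most $(2D)^i$ such sequences, and the sequence determines $u$.

If $J=J_{\varphi(a)}$, then $i\ge1$. Otherwise $a$ is interior to a wire and the path first runs to the farther end of that wire, which has probability at most $z$. The path cannot cross this wire later, because it has used the bridge at that end. Since $2Dz\le1/2$ by (5), the expectation is at most
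$$\sum_{i\ge1}(2Dz)^i+z\sum_{i\ge0}(2Dz)^i\le4Dz+2z\le6Dz.\qquad∎$$

### A.2 The Planar Example

*Proof of Theorem 3.*

*1. The set system.* We start from a standard tight example for greedy coverage. Let $k\ge3$, and take the elements $(x_0,\dots,x_k)\in\{1,\dots,k\}^{k+1}$. For $1\le j\le k$, let $O_j=\{x:x_0=j\}$. Let $C_j$ consist of $\{x:x_j=1\}$ and one additional element of its own. Thus $m=k^{k+1}+k$.

Suppose that $i<k$ of the sets $C_j$ have been chosen. Then each $O_j$ adds $n_i:=(k-1)^ik^{k-i}\ge2$ elements, and each unused $C_j$ adds $n_i+1$.

*2. A planar layering.* Draw the elements as $m$ horizontal tracks, and process the $2k$ sets from left to right. For each set, swap adjacent tracks until its elements are consecutive. For each swap, create a layer consisting of the swapped pair and singletons. Then create a layer consisting of the set itself and singletons. The result is a layered system in which every added set has size at most $2$.

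Apply Theorem 1 to this system, with $\eta$ so small that $\gamma:=\eta(m+2k)<1/(k+1)$. Each junction occupies consecutive tracks. Draw it with its entries on the left and its exits on the right. The construction permits any assignment of entries and exits, so we attach the wires in their top-to-bottom order on each side. In particular, a pair leaves its junction in swapped order without a crossing. Each wire is drawn within its track, with the sources at the far left and the trees at the far right. The network is therefore planar.

*3. The greedy run.* Let $A_i$ be the first $i$ greedy seeds, and put $X_i=\varphi(A_i)$. We show by induction that $X_i$ consists of $i$ of the sets $C_j$ and that
$$\sigma^-_\tau(A_i)\ge W(\mathrm{cov}(X_i)-i\gamma).$$
This holds for $i=0$. For $i<k$, let $C$ be an unused set $C_j$, and put $A'=A_i\cup h(X_i)$. Then $\varphi(A')=X_i$ and $|A'|\le2k$. By Fact 1 and Theorem 1, the marginal gain of $h(C)$ at $A_i$ is at least
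$$\sigma^-_\tau(A'\cup\{h(C)\})-\sigma^-_\tau(A')\ge W\,\mathrm{cov}(X_i\cup\{C\})-W(\mathrm{cov}(X_i)+\gamma)=W(n_i+1-\gamma).$$
Greedy gains at least as much, so
$$\sigma^-_\tau(A_{i+1})\ge W\big(\mathrm{cov}(X_i)+n_i+1-(i+1)\gamma\big).$$
By (b), it follows that
$$\mathrm{cov}(X_{i+1})-\mathrm{cov}(X_i)\ge n_i+1-(i+2)\gamma>n_i.$$
Only an unused $C_j$ adds more than $n_i$ elements, and it adds exactly $n_i+1$. This completes the induction.

By (b), the final greedy value is at most
$$W\big(k^{k+1}(1-(1-1/k)^k)+k+1\big).$$
Applying (a) to $O_1,\dots,O_k$ gives $\mathrm{OPT}\ge Wk^{k+1}$. The ratio of these bounds tends to $1-1/e$ as $k\to\infty$. ∎

### A.3 Size of the Reverse Sets

*Proof of Lemma 3.* We use the tree-graph method of Aizenman and Newman [1984]. Write $u\sim v$ if $L-S$ contains a path from $u$ to $v$ with at most $\tau$ edges. For $y\notin S$, let $b_y$ be the probability that $y$ has a live edge to $S$. This event is independent of $L-S$.

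If $v$ is pre-infected, then some $y\sim v$ has a live edge to $S$. Moreover, every $u\in R_L(v)$ satisfies $u\sim v$. Indeed, $d_L(u,v)\le d_L(S,v)\le\tau$, so a shortest path from $u$ to $v$ avoids $S$. The left side of the lemma is therefore at most
$$\sum_{u\in A}\sum_{y\notin S}b_y\,\Gamma(u,y),\qquad\text{where }\Gamma(u,y)=\sum_{v,w}\Pr[u\sim v,\ y\sim v,\ w\sim v]. \tag{8}$$

We claim that $\sum_y\Gamma(u,y)\le3\chi^5$ for every $u$. Let $\|P\|$ be the number of nodes of a path $P$. Summing over the simple paths with at most $\tau$ edges from any fixed node, we have
$$\sum_P\mathrm{wt}(P)\le\chi,\qquad\sum_P\|P\|\,\mathrm{wt}(P)\le\chi^2,\qquad\sum_P\|P\|^2\,\mathrm{wt}(P)\le2\chi^3.$$
The last two bounds follow by cutting $P$ at one or two marked nodes.

Suppose that $u\sim v$, $y\sim v$ and $w\sim v$. Choose a live simple path $P$ from $u$ to $v$ with at most $\tau$ edges. Follow such a path from $y$ toward $v$ until it first meets $P$, and call this part $P'$. Follow such a path from $w$ toward $v$ until it first meets $P\cup P'$, and call this part $P''$.

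The three paths are edge-disjoint, each has at most $\tau$ edges, and their endpoints determine $(v,y,w)$. Summing over $P''$, then over $P'$, each from its point of attachment, gives
$$\sum_y\Gamma(u,y)\le\chi\sum_P\mathrm{wt}(P)\,\|P\|\,\big(\|P\|\chi+\chi^2\big)\le3\chi^5.$$
This proves the claim.

The matrix $\Gamma$ is symmetric, so its column sums are also at most $3\chi^5$. Hence the numbers $\sum_{u\in A}\Gamma(u,y)/(3\chi^5)$ lie in $[0,1]$ and sum over $y$ to at most $k$. It follows that (8) is at most $3\chi^5$ times the sum of the $k$ largest values $b_y$. Seeding the corresponding $k$ nodes saves each of them whenever it has a live edge to $S$, so this sum is at most $\mathrm{OPT}$. ∎
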